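# Interactive Submodular Set Cover with Convex Goals and Infinite Linear Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth interactive submodular set cover asks for a cheap adaptive sequence of queries after which every hypothesis has received the utility that its plausibility demands. Existing algorithms enumerate the hypothesis class $H$ and lose a factor of $\log|H|$. We remove both dependences when the goal is built from $d$ monotone submodular features with values in $[0,1]$. Our policies meet the goal within an additive tolerance $\epsilon$, and are compared with the best policy that meets it exactly.

For an arbitrary class of bounded linear hypotheses, with squared-error disagreement and convex $L$-Lipschitz threshold curves, we obtain the ratio $O((1+L)\log d/\epsilon)$. The policy runs in polynomial time given an oracle that finds a violated hypothesis. For an arbitrary upward-closed convex goal on the features, we determine the optimal ratio to the general cover cost up to a constant factor. It is $\Theta(\epsilon^{-1}\log(2d\epsilon))$ for $\epsilon\ge 1/d$, and $\Theta(d\log(1+\log_d\epsilon^{-1})+\log\epsilon^{-1})$ for smaller $\epsilon$. Given a separation oracle, it is attained in polynomial time whenever $1/\epsilon$ is polynomial in $d$.

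## 1 Introduction

Interactive submodular set cover (ISSC) [11, 12] combines learning with covering. A decision maker must satisfy a submodular utility function, and can find out which function matters only from the responses to its own actions. He and Yue [13] introduced smooth ISSC, in which the utility owed to a hypothesis falls along a threshold curve as evidence against it accumulates.

These algorithms add up one term per hypothesis and run greedy selection on the sum. This fits poorly with personalized recommendation, their main motivation. A standard model there describes a user by a weight vector over $d$ submodular topic functions [26], so the hypotheses form a continuum. A discretization has $2^{\Omega(d)}$ points even at constant accuracy. The running time is then exponential in $d$, and the guarantee is at best linear in $d$.

We show that the number of hypotheses need not enter the guarantee. Suppose that utilities are mixtures of $d$ bounded features, disagreement is the squared error of a bounded linear predictor, and threshold curves are convex and $L$-Lipschitz. Then every hypothesis class, convex or not, admits the ratio $O((1+L)\log d/\epsilon)$ at tolerance $\epsilon$ (Theorem 4.7). For fixed $L$ and $\epsilon$, this is exponentially smaller than the guarantee from discretization. The policy accesses the class only through a violation oracle. The smoothness of the curve is essential: for steep curves, the ratio to the general cover cost can be $\Omega(d)$.

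We then ask how far convexity alone goes. He and Yue use a convex curve in the plane to make their objective submodular. We allow any upward-closed convex goal in $d$ dimensions and find the optimal ratio to the general cover cost, up to a constant, as a function of $d$ and $\epsilon$ (Theorems 4.9 and 5.1). For $\epsilon\ge d^{-1+\Omega(1)}$, no algorithm making polynomially many separation queries has a better approximation ratio, even without interaction (Theorem 5.2).

## 2 Background

**Submodular Set Cover.** For a set function $F$, write $F(e\mid S)=F(S\cup\{e\})-F(S)$. The function is monotone submodular if this gain is non-negative and non-increasing in $S$. For integer-valued $F$, greedy selection reaches a threshold $\alpha$ at cost at most $1+\ln\alpha$ times the optimum [25].

**Smooth Interactive Submodular Set Cover.** In the interactive setting, $S$ consists of query/response pairs. Each $h\in H$ has a utility $F_h$ and a disagreement $G_h$, both monotone submodular. The goal is $F_h(S)\ge\alpha(G_h(S))$ for all $h$, where $\alpha$ is non-increasing.

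He and Yue [13] measure disagreement on the complete set of true responses. The form above always implies theirs. The two are equivalent when each hypothesis has a zero-disagreement response to each query [13, Lemma A.1]. Their algorithm builds an integer-valued submodular meta-objective $\bar F$ and has ratio $1+\ln\bar F_{max}$, where $\bar F_{max}\ge|H|$.

## 3 Problem Statement

Throughout, $d\ge2$, $0<\epsilon\le1/2$ and $k=1/\epsilon$. We write $\Delta_d$ for the probability simplex and $\log$ for $\log_2$. A *transcript* is a set of query/response pairs with distinct queries.

> **Problem 1** Interactive Submodular Set Cover with $d$ Features
>
> 1. **Given:** a set $\mathcal Q$ of $n$ queries with costs $c(q)>0$, a finite response set $\mathcal R$, and monotone submodular features $f_1,\dots,f_d:2^{\mathcal Q\times\mathcal R}\to[0,1]$. Write $f=(f_1,\dots,f_d)$.
> 2. **Protocol:** queries are asked one at a time, and an adversary chooses each response.
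> 3. **Goal:** at minimum worst-case cost, stop with a transcript $S$ that meets the goal of Version 1 or Version 2.

**Version 1: Linear Hypotheses.** Each query has a vector $\phi_q\in\mathbb R^d$ with $\|\phi_q\|_2\le1$, and $\mathcal R\subseteq[-1,1]$. The class $H$ is an arbitrary set. Each $h\in H$ has weights $w_h\in\Delta_d$, a predictor $\theta_h\in\mathbb R^d$ with $\|\theta_h\|_2\le1$, and a convex, non-increasing, $L$-Lipschitz curve $\alpha_h:\mathbb R_{\ge0}\to[0,1]$. Let
$$F_h(S)=\langle w_h,f(S)\rangle,\qquad G_h(S)=\sum_{(q,r)\in S}(\langle\theta_h,\phi_q\rangle-r)^2 .$$
The goal is $F_h(S)\ge\alpha_h(G_h(S))$ for all $h\in H$. If $f$ does not depend on the responses, we also allow $\mathcal R=[-1,1]$.

Put $z_h=(\theta_h,1)$ and $\Sigma(S)=\sum_{(q,r)\in S}(\phi_q,-r)(\phi_q,-r)^\top$, so that $G_h(S)=z_h^\top\Sigma(S)z_h$. A *violation oracle* takes $x\ge0$ and $\Sigma\succeq0$. If some $h$ has $\langle w_h,x\rangle<\alpha_h(z_h^\top\Sigma z_h)$, it returns one, together with a supporting line of $\alpha_h$ at that point.

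**Version 2: Convex Goal.** The goal is $f(S)\in U$, where $U\subseteq\mathbb R^d_{\ge0}$ is closed, convex and upward-closed, and is given by a separation oracle. After rescaling, the convex-curve problem of [13] is the case in which $U$ is a product of planar regions. Another example is a lower bound on a monotone concave function of the features, such as the average of the smallest tenth.

**Approximate Goals.** A transcript meets the goal *within* $\epsilon$ if $F_h(S)\ge\alpha_h(G_h(S))-\epsilon$ for all $h$ (Version 1), or if $f(S)+\epsilon\mathbf 1\in U$ (Version 2). As in [13], we compare with $OPT$, the least worst-case cost of meeting the goal exactly. We assume that it is finite.

## 4 Algorithm & Main Results

### 4.1 Approach Outline

We state our guarantees relative to the following benchmark from [11]. All proofs are in the supplementary material.

**Definition 4.1** (General Cover Cost). For $T:\mathcal Q\to\mathcal R$, let $T(\hat Q)=\{(q,T(q)):q\in\hat Q\}$. Then
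$$GCC=\max_T\ \min\{c(\hat Q): T(\hat Q)\text{ meets the goal exactly}\}.$$

Running an optimal policy against each $T$ shows that $GCC\le OPT$.

The bound $1+\ln\bar F_{max}$ cannot give a ratio logarithmic in $d$, however the meta-objective is designed. The next statement is a version with tolerance of the goal-value lower bounds in [9].

**Proposition 4.2.** *For even $d$ and $\epsilon<1/4$, some instance of Version 2 has the following property. Let $\bar F$ be monotone submodular with values in $\{0,\dots,\bar F_{max}\}$. If $\bar F=\bar F_{max}$ on all sets that meet the goal, and only on sets that meet it within $\epsilon$, then $\ln\bar F_{max}\ge d/16$.*

We therefore choose a new objective after every response.

**Definition 4.3** (Witness Rule). A *witness* at a transcript $S$ is a function $p:\mathcal Q\times\mathcal R\to[0,1]$ such that $\sum_{e\in B\setminus S}p(e)\ge1$ for every transcript $B$ that meets the goal exactly. A *witness rule* maps the history so far to a witness or to "stop". If $e$ is the next pair observed, the step is *charged* $p(e)$. The rule has *bound* $M$ if the charges along every history sum to at most $M$.

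> **Algorithm 1** Worst Case Greedy Algorithm with Witnesses
>
> 1. $S\leftarrow\emptyset$
> 2. **while** the rule returns a witness $p$ **do**
> 3. $\quad\hat q\leftarrow$ an unasked query maximizing $\min_{r}p(q,r)/c(q)$
> 4. $\quad$ask $\hat q$, observe $\hat r$, and add $(\hat q,\hat r)$ to $S$

**Lemma 4.4.** *With a rule of bound $M$, Algorithm 1 costs at most $M\cdot GCC$.*

Our witnesses come from violated linear constraints.

**Definition 4.5** (General Form). Fix the following objects:

- a statistic $X(S)$ in a Euclidean space;
- a compact convex set $\mathcal W$ such that $\langle W,X(\cdot)\rangle$ is non-negative, monotone and submodular for all $W\in\mathcal W$;
- a compact convex set $U_0$ containing $X(B)$ for every transcript $B$ that meets the goal exactly.

The *constraints*, and their *deficits* at $S$, are
$$\mathcal K=\{(W,b)\in\mathcal W\times[0,1]:\langle W,u\rangle\ge b\ \ \forall u\in U_0\},\qquad g_S(W,b)=b-\langle W,X(S)\rangle .$$
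A constraint with positive deficit defines
$$p(e)=\min\{1,\ \langle W,X(e\mid S)\rangle/g_S(W,b)\}.\tag{1}$$
Let $\Phi$ be continuous and convex on $\mathcal W$. The *leader rule* for $\Phi$ stops if no deficit exceeds $\epsilon$. Otherwise it applies (1) to a constraint that minimizes
$$2k\langle W,X(S)\rangle+\Phi(W)\quad\text{subject to}\quad g_S(W,b)\ge\epsilon/2 .$$

Formula (1) gives a witness because, by submodularity, the gains of the pairs in $B\setminus S$ sum to at least the deficit. The violated constraints form a shrinking convex set, and the rule runs follow-the-regularized-leader [20] inside it.

### 4.2 Linear Hypotheses Version

The violated hypotheses need not form a convex set. We therefore work with mixtures of hypotheses, represented by their moments.

**Definition 4.6.** Increase $L$ to $1$ if it is smaller. Let $\Xi(x,\Sigma)$ be the block diagonal matrix of order $2d+2$ with blocks $3\,\mathrm{diag}(x)$, $3L\Sigma$ and $0$. Instantiate Definition 4.5 with
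$$X(S)=\Xi(f(S),\Sigma(S)),\qquad\mathcal W=\{W\succeq0:\operatorname{tr}W=1\},\qquad\Phi(W)=12Lk\operatorname{tr}(W\ln W),$$
$$U_0=\{\Xi(x,\Sigma):x\in[0,2]^d,\ 0\preceq\Sigma\preceq2nI,\ \langle w_h,x\rangle\ge\alpha_h(z_h^\top\Sigma z_h)\ \ \forall h\in H\}.$$

**Theorem 4.7.** *For every instance of Version 1, Algorithm 1 with the leader rule of Definition 4.6 meets the goal within $\epsilon$ at cost*
$$O\!\left(\frac{(1+L)\log d}{\epsilon}\right)GCC .$$
*It runs in polynomial time given a violation oracle and value oracles for the features.*

The violation oracle is itself polynomial-time when the pairs $(w_h,\theta_h)$ range over an explicit union of rational polytopes and share a piecewise linear curve. It solves one convex quadratic program for each polytope and each linear piece.

### 4.3 Convex Goal Version

Define
$$\Gamma(d,k)=\begin{cases}k\log(2d/k),&k\le d,\\ d\log(1+\log_dk)+\log k,&k>d.\end{cases}$$

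**Definition 4.8.** Instantiate Definition 4.5 with $X=f$, $\mathcal W=\Delta_d$ and $U_0=U\cap[0,2]^d$. For $k\le d$, use the leader rule with the negative Bose–Einstein entropy
$$\Phi(w)=\sum_i\omega(2kw_i),\qquad\omega(t)=t\ln t-(1+t)\ln(1+t).$$
For $k>d$, use the barrier rule of Lemma C.3 or the box rule of Lemma C.4.

**Theorem 4.9.** *For every instance of Version 2, Algorithm 1 can meet the goal within $\epsilon$ at cost $O(\Gamma(d,k))\,GCC$. Given a separation oracle and value oracles, it achieves in polynomial time the ratio $O(\Gamma(d,k))$ for $k\le d$ and $O(d\log_dk)$ for $k>d$. The latter is $O(\Gamma(d,k))$ whenever $k\le d^{O(1)}$.*

### 4.4 Independent Random Responses

**Theorem 4.10.** *Suppose that $\mathcal R$ is finite and the responses are independent with known distributions. Replace the minimum over $r$ in Algorithm 1 by an expectation. With a rule of bound $M$, the expected cost is at most $4M$ times the least expected cost of meeting the goal exactly. The ratios of Theorems 4.7 and 4.9 therefore also hold for expected cost.*

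## 5 Lower Bounds

**Theorem 5.1.** *For all $d,k\ge24$, there is an instance of Version 2 on which every deterministic policy that meets the goal within $\epsilon$ has worst-case cost $\Omega(\Gamma(d,k))\,GCC$.*

The next bound is relative to $OPT$ and allows randomization.

**Theorem 5.2.** *Let $k\ge8$ and $t=d/k\ge16$. There is a distribution over instances of Version 2 with $|\mathcal R|=1$ such that the following holds. With probability at least $1-3e^{-\sqrt t/16}$, an algorithm making at most $e^{\sqrt t/16}$ separation queries either fails to meet the goal within $\epsilon$ or pays $\Omega(k\log t)\,OPT$. The same holds for Version 1 with constant curves and a violation oracle.*

Neither convexity nor the Lipschitz condition can be dropped.

**Proposition 5.3.** *For deterministic policies with tolerance $\epsilon$, the ratio to $GCC$ can be:*

*(a) $\Omega(d\log k)$ in Version 2 with a non-convex $U$, if $k\ge4$;*

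*(b) $\Omega(\min\{d,Lk\})$ in Version 1, if $\min\{d,Lk\}\ge12$.*

## 6 Summary of Results & Discussion

The table lists the ratios to $GCC$ at tolerance $1/k$. For comparison, applying [11] to a net of the constraints of a convex goal gives $O(d\log k)$, in time exponential in $d$.

| Setting | Ratio | Polynomial time, given the oracles |
|---|---|---|
| Linear hypotheses | $O((1+L)k\log d)$ | yes |
| Convex goal, $k\le d$ | $\Theta(k\log(2d/k))$ | yes |
| Convex goal, $d<k\le d^{O(1)}$ | $\Theta(d)$ | yes |
| Convex goal, larger $k$ | $\Theta(d\log(1+\log_dk)+\log k)$ | with ratio $O(d\log_dk)$ |

Two gaps remain. In the last row, our optimal rule takes time exponential in $d$. In the first row, the lower bound for large $L$ misses a factor of $\log d$, and it stops growing once $Lk$ exceeds $d$. For a short explicit list of hypotheses and small $\epsilon$, the earlier $\log|H|$ guarantees can be better than ours.

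## 7 Other Related Work

Later work on adaptive covering under several scenarios also takes an explicit list of scenarios and loses the logarithm of its length [19, 23]. In the non-interactive setting, Krause et al. [15] cover a list of submodular constraints, and Bajpai et al. [3] obtain sharper bounds for a fixed number of them. Robust and distributionally robust submodular maximization [8, 21] treat convex families of mixtures. They are non-interactive, and they typically return a distribution over sets that is good in expectation.

Several of our tools come from online learning. Reaching a convex set through its halfspaces is due to Blackwell [5]. Bounding query cost by certificate size times a mistake bound goes back to exact learning [14]. The leader rule is related to Winnow [17], to matrix exponentiated gradient [24], and to regularizers that mix entropy with a logarithmic barrier [7]. The barrier rule resembles an analytic-center cutting plane method. Dividing gains by the remaining deficit follows [2], and the proof of Theorem 4.10 adapts the argument of [1].

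Our lower bounds use Tseitin's parity constraints on expanders, which are standard in proof and query complexity [4, 18], and a hidden-set argument in the style of [22].

## 8 Conclusions

For convex goals on $d$ bounded submodular features, interactive covering within an additive tolerance does not require enumerating the constraints, and we found its optimal ratio to the general cover cost. For linear hypotheses with convex Lipschitz threshold curves, the ratio is logarithmic in $d$ regardless of the size of the class.

# Supplementary Material

## A Analysis of Witness Rules

*Proof of Lemma 4.4.* Let $p$ be the witness at $S$. Let $T$ agree with $S$ and answer each unasked $q$ with a minimizer of $p(q,\cdot)$. Some $\hat Q$ of cost at most $GCC$ meets the goal under $T$. Its unasked queries satisfy $\sum_q\min_rp(q,r)\ge1$, so one of them has $\min_rp(q,r)/c(q)\ge1/GCC$. Hence $c(\hat q)\le GCC\cdot p(\hat q,\hat r)$. Sum over the steps. ∎

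**Lemma A.1.** *Any $N$ rules of bound $M$ can be combined into a rule of bound $1+2(M+\ln N)$ that stops when all of them have stopped.*

*Proof.* Give each rule that has not stopped the weight $e^{-P}$, where $P$ is its total charge so far. Let $Z$ be the total weight. Return the weighted average $p$ of the witnesses of these rules, which is again a witness.

Since $e^{-x}\le1-x/2$ on $[0,1]$, a step with charge $p(e)$ multiplies $Z$ by at most $\exp(-p(e)/2)$. Initially $Z\le N$, and $Z\ge e^{-M}$ while any rule remains. The charges before the last step therefore sum to at most $2(M+\ln N)$. ∎

For a convex function $\Phi$, define
$$J(W,W')=\Phi(W)+\Phi(W')-2\Phi\big(\tfrac12(W+W')\big)\ge0 .$$

**Lemma A.2.** *Suppose that for all $W,W'\in\mathcal W$ and every gain $Y=X(e\mid S)$,*
$$\min\{1,2k\langle W,Y\rangle\}\le C\big(2k\langle W',Y\rangle+J(W,W')\big).\tag{2}$$
*Then the leader rule has bound $1+C(2k+\max\Phi-\min\Phi)$.*

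*Proof.* Let $\Psi_S$ be the rule's objective at $S$, and let $\psi(S)$ be its minimum. Consider consecutive transcripts $S$ and $S'=S\cup\{e\}$ at which the rule does not stop, with minimizers $(W,b)$ and $(W',b')$.

Deficits only decrease, so both minimizers and their midpoint are feasible at $S$. Thus
$$\Psi_S(W)+\Psi_S(W')-J(W,W')=2\Psi_S\big(\tfrac12(W+W')\big)\ge2\psi(S).$$
Since $\Psi_S(W)=\psi(S)$, we obtain
$$\psi(S')-\psi(S)\ge J(W,W')+2k\langle W',Y\rangle\ge p(e)/C .$$
The last inequality uses (2) and $g_S(W,b)\ge1/(2k)$.

Feasible constraints have $0\le\langle W,X(S)\rangle\le1$. So $\psi$ stays in an interval of length $2k+\max\Phi-\min\Phi$. The last step is charged at most $1$. ∎

**Implementation.** We use the ellipsoid method in its standard form [10]. Given a weak separation oracle for a convex body with known inner and outer balls, a convex function can be minimized over the body to accuracy $\xi$ in time polynomial in the input size and $\log(1/\xi)$.

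In Version 2, $U_0$ contains $[1,2]^d$. In Version 1, $U_0$ is the image of a body that contains $[1,2]^d\times\{0\preceq\Sigma\preceq2nI\}$, and the violation oracle separates over that body. In both cases we can therefore evaluate the concave Lipschitz function
$$b(W)=\min\{1,\min_{u\in U_0}\langle W,u\rangle\}$$
to any accuracy, and weakly separate over $\mathcal K$.

Estimate the largest deficit. Stop only if it is at most $\epsilon$, and continue only if it is at least $3\epsilon/4$. All our bounds hold under this test. When the rule continues, its feasible set contains a computable ball of radius inverse polynomial in $n,d,k,L$. A nearly feasible solution can then be made feasible by a small move toward the center of that ball.

A feasible solution with objective error $\xi$ weakens the one-step inequality above by $2\xi$. There are at most $n$ steps, so taking $\xi=1/n$ changes the bound by $O(C)$. When $\mathcal R=[-1,1]$, Line 3 of Algorithm 1 minimizes a quadratic in $r$.

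*Proof of Theorem 4.10.* Run our policy and an optimal policy on the same responses, with costs $C$ and $C^*$. Let $\sigma(S)=\max_q\mathbb E_r\,p(q,r)/c(q)$, where $q$ ranges over unasked queries.

Condition on our history $S$, and cut off the optimal policy at a budget $\beta$. By independence, its pairs outside $S$ have expected total $p$-value at most $\sigma(S)\beta$. This total is at least $1$ when $C^*\le\beta$. Hence
$$\sigma(S)\ge\Pr(C^*\le\beta\mid S)/\beta .$$

Regard cost as time. Let $\sigma_t$ be the value of $\sigma$ for the query in progress at time $t$, or $0$ after stopping. Taking $\beta=t/(2M)$ gives
$$t\,\mathbb E\sigma_t\ge2M\big(\Pr(C>t)-\Pr(2MC^*>t)\big).$$

Whether a query ends after time $t$ is determined before its response is seen. So $\int_t^\infty\mathbb E\sigma_s\,ds$ is at most the expected total charge of such queries, which is at most $M\Pr(C>t)$. Integrating both inequalities over $t$ yields
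$$2M(\mathbb EC-2M\,\mathbb EC^*)\le\int_0^\infty t\,\mathbb E\sigma_t\,dt\le M\,\mathbb EC .$$
Thus $\mathbb EC\le4M\,\mathbb EC^*$. ∎

## B Analysis of Linear Hypotheses Version

For $W\succeq0$, the function $\langle W,X(\cdot)\rangle$ is a non-negative combination of the features plus a non-negative modular function. The set $U_0$ is convex because each $\alpha_h$ is convex. Transcripts satisfy $\Sigma(S)\preceq2nI$. Definition 4.6 is therefore an instance of Definition 4.5.

**Lemma B.1.** *If no deficit at $S$ exceeds $\epsilon$, then $S$ meets the goal within $\epsilon$.*

*Proof.* Fix $h$. Let $v\mapsto b-\lambda v$ be the supporting line of $\alpha_h$ at $G_h(S)$ given by the right derivative. Then $0\le\lambda\le L$ and $0\le b\le\alpha_h(0)\le1$.

Let $W$ have the diagonal blocks $\mathrm{diag}(w_h)/3$, $\lambda z_hz_h^\top/(3L)$ and $\tau$. The first two have total trace at most $1/3+2/3$, so some $\tau\ge0$ puts $W$ in $\mathcal W$. On $U_0$,
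$$\langle W,\Xi(x,\Sigma)\rangle=\langle w_h,x\rangle+\lambda z_h^\top\Sigma z_h\ge b .$$
So $(W,b)\in\mathcal K$, and its deficit is $\alpha_h(G_h(S))-F_h(S)$. ∎

**Lemma B.2.** *Inequality (2) holds with $C=4$.*

*Proof.* Let $D(W\|V)=\operatorname{tr}W(\ln W-\ln V)$. Relative entropy does not increase under measurement [16]. In particular, if $0\preceq E\preceq I$, then $D(W\|V)$ is at least the KL divergence between Bernoulli distributions with means $\langle W,E\rangle$ and $\langle V,E\rangle$. KL divergence dominates squared Hellinger distance, so
$$D(W\|V)\ge\big(\sqrt{\langle W,E\rangle}-\sqrt{\langle V,E\rangle}\big)^2 .$$

Every gain satisfies $0\preceq Y\preceq6LI$. Take $E=Y/(6L)$, $V=(W+W')/2$, $a=\langle W,E\rangle$ and $a'=\langle W',E\rangle$. Then
$$\frac{J(W,W')}{12Lk}=D(W\|V)+D(W'\|V)\ge\tfrac12\big(\sqrt a-\sqrt{a'}\big)^2 .$$
Multiplying $a\le2a'+2(\sqrt a-\sqrt{a'})^2$ by $12Lk$ gives
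$$2k\langle W,Y\rangle\le4k\langle W',Y\rangle+4J(W,W').\qquad∎$$

*Proof of Theorem 4.7.* Lemma B.1 gives correctness. The range of $\Phi$ has length $12Lk\ln(2d+2)$. By Lemmas A.2 and B.2, the rule has bound $1+8k+48Lk\ln(2d+2)$. Apply Lemma 4.4 and the implementation in Appendix A. ∎

## C Analysis of Convex Goal Version

**Lemma C.1.** *If no deficit at $S$ exceeds $\epsilon$, then $f(S)+\epsilon\mathbf 1\in U$. If some deficit is at least $3\epsilon/4$, then some constraint with all $w_i\ge\epsilon/(4d)$ has deficit at least $\epsilon/4$.*

*Proof.* Suppose that $f(S)+\epsilon\mathbf 1\notin U$, and separate this point strictly from $U$. Since $U$ is upward-closed, the normal $w$ can be taken in $\Delta_d$. Finiteness of $OPT$ gives $\mathbf 1\in U$, so $b=\inf_{u\in U}\langle w,u\rangle$ lies in $[0,1]$. The constraint $(w,b)$ has deficit greater than $\epsilon$.

For the second claim, mix the given constraint with $(\mathbf 1/d,0)\in\mathcal K$, giving the latter weight $\epsilon/4$. The new deficit is at least $(1-\epsilon/4)3\epsilon/4-\epsilon/4\ge\epsilon/4$. ∎

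**Lemma C.2.** *For $k\le d$, the leader rule of Definition 4.8 has bound $O(k\log(2d/k))$.*

*Proof.* Put $v=2kw$ and $v'=2kw'$. The second derivative $\omega''(t)=1/(t(1+t))$ is decreasing. So a coordinate with $v_i'<v_i/2$ contributes at least
$$\frac{(v_i-v_i')^2}{4v_i(1+v_i)}\ge\frac{v_i}{16(1+v_i)}\ge\frac{\min\{1,v_i\}}{32}$$
to $J(w,w')$. Every other coordinate has $v_i\le2v_i'$. Since $Y\in[0,1]^d$,
$$\min\{1,\langle v,Y\rangle\}\le2\langle v',Y\rangle+32J(w,w'),$$
which gives (2) with $C=32$.

The function $\Phi$ is non-positive and is minimized at the uniform vector. There,
$$-\Phi=2k\ln(1+d/2k)+d\ln(1+2k/d)\le2k\ln(1+d/2k)+2k .$$
Apply Lemma A.2. ∎

**Lemma C.3** (Barrier Rule). *For $k>d$, there is a polynomial-time rule of bound $O(d\log_dk)$ that stops only when no deficit exceeds $\epsilon$.*

*Proof.* Let $\rho=16\sqrt d$. Use the stopping test of the leader rule. If the rule continues, apply (1) to the constraint that minimizes
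$$\Psi_S(w,b)=-\rho\ln g_S(w,b)-\sum_i\log_\rho w_i$$
among those with positive deficit and positive weights. By Lemma C.1, the minimum satisfies
$$0\le\psi(S)\le\rho\ln(4k)+d\log_\rho(4dk)=O(d\log_dk).$$

Let $(w,b)$ and $(w',b')$ be the minimizers at consecutive transcripts $S$ and $S'$. Let $g$ and $g'$ be their deficits, both measured at $S$. Put $j(s,t)=\ln\frac{(s+t)^2}{4st}\ge0$. The midpoint argument of Lemma A.2, together with $-\ln(1-x)\ge x$, gives
$$\psi(S')-\psi(S)\ge\rho\,j(g,g')+\frac1{\ln\rho}\sum_ij(w_i,w_i')+\frac{\rho\langle w',Y\rangle}{g'} .$$
There are three cases.

- If $g'\ge2g$, the first term is at least $16\ln(9/8)>1$.
- If some $w_i'\le w_i/\rho$, the second term is at least $\ln(\rho/4)/\ln\rho\ge1/2$.
- Otherwise, the third term is at least $\langle w,Y\rangle/(2g)$.

So $\psi$ increases by at least half the charge at every step but the last, which proves the bound.

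On the relevant sublevel set, the deficit and all weights are at least $2^{-\mathrm{poly}(d,\log k)}$. The implementation in Appendix A therefore applies. ∎

**Lemma C.4** (Box Rule). *For $k>d$, there is a rule of bound $O(\Gamma(d,k))$ that stops only when no deficit exceeds $\epsilon$.*

*Proof.* Fix $\rho\ge2$. Cover $[\epsilon/(4d),1]^d$ by $N=\lceil\log_\rho(4dk)\rceil^d$ closed boxes, in each of which every coordinate varies by a factor of at most $\rho$.

Each box has its own rule. It takes a constraint $(w,b)$ of largest deficit $g$ among those with $w$ in the box, and applies (1). It stops if there is no such constraint or if $g<\epsilon/4$. By Lemma C.1, no deficit exceeds $\epsilon$ once all boxes have stopped.

Every $w'$ in the box satisfies $w'\ge w/\rho$. After a step, the largest deficit in the box is therefore at most
$$g-\langle w,Y\rangle/\rho\le g(1-p(e)/\rho).$$
So each box has bound $1+\rho\ln(4k)$. By Lemma A.1, the combined rule has bound
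$$O\big(d\log\lceil\log_\rho(4dk)\rceil+\rho\log k\big).$$

Let $u=\log_dk$. If $\ln k\le\sqrt d$, take $\rho=2\sqrt d$. Then $\log_\rho(4dk)\le2+2u$ and $\rho\ln k\le2d$.

Otherwise take $\rho=2$. Now $\ln d<2\ln\ln k\le2\sqrt{\ln k}$, so $\ln k\le4u^2$ and $\log(4dk)=O(u^2)$. In both cases the bound is $O(d\log(1+u)+\log k)$. ∎

*Proof of Theorem 4.9.* Lemma C.1 gives correctness. The costs follow from Lemma 4.4 and Lemmas C.2–C.4. The running times follow from Appendix A and Lemma C.3. ∎

## D Analysis of Lower Bounds

All costs in this section equal $1$. Unused features are identically zero.

### D.1 Lower Bounds Relative to the General Cover Cost

A *pattern* assigns values to three Boolean variables.

**Lemma D.1.** *There is $\gamma>0$ such that, for every $m\ge6$, some family of at most $3m$ patterns on $m$ variables has the following properties.*

*(i) Every full assignment extends a pattern.*

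*(ii) An adversary can assign values to any sequence of fewer than $\gamma m$ variables, presented one at a time, without completing a pattern.*

*Proof.* Let $\nu$ be the largest even integer with $3\nu/2\le m$, so that $\nu\ge\max\{4,m/3\}$. For an absolute constant $\eta>0$, there is a cubic graph on $\nu$ vertices in which every set $Z$ of at most $\nu/2$ vertices has at least $\eta|Z|$ outgoing edges [6].

Identify the edges with variables. Demand odd parity at one vertex and even parity at all others. The patterns are the $4\nu\le3m$ ways of violating a vertex. Summing the demands proves (i).

Call a component of the graph of unassigned edges *odd* if the residual demands of its vertices have odd sum. While fewer than $\eta\nu/3$ edges are assigned, some component has more than $2\nu/3$ vertices. Otherwise a union of components would have between $\nu/3$ and $2\nu/3$ vertices, contradicting expansion.

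The adversary keeps this large component the only odd one. Whenever an edge splits a component, it chooses the value that makes the smaller side even. A violated vertex would be an odd component of size one, so (ii) holds with $\gamma=\eta/9$. ∎

**Lemma D.2.** *For $k\ge4$ and any $d'\le d$, the goal $\max_{i\le d'}f_i(S)\ge1$ can force the ratio $\Omega(d'\log k)$.*

*Proof.* Let $N=\lceil\log k\rceil-1$. Take $\mathcal R=[d']\times[N]$ and $d'N+1$ queries. Let $n_{i,a}$ count the pairs in $S$ with response $(i,a)$, and put
$$f_i(S)=1-\prod_{a=1}^N\max\{0,1-n_{i,a}/2\}.$$
A new pair with response $(i,a)$ gains half the product of the other factors if $n_{i,a}\le1$, and gains nothing otherwise. So $f_i$ is monotone submodular.

Every $T$ repeats a response, so $GCC\le2$. An adversary can give $d'N$ distinct responses, which keeps every $f_i\le1-2^{-N}<1-\epsilon$. ∎

*Proof of Theorem 5.1.* Lemma D.2 with $d'=1$ has a convex goal and gives $\Omega(\log k)$. For the other terms, we hide each variable of Lemma D.1 behind a binary search.

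**Construction.** Variable $i$ has positions $1,\dots,s$, where $s=2^j$ and $j\ge1$. For $1\le t<s$ there is a query $(i,t)$. The response "high" *kills* the positions $a\le t$, and the response "low" kills the positions $a>t$.

We will choose features and linear forms $\ell_{i,a}$ with non-negative coefficients such that:

- (A) if position $(i,a)$ is killed, then $\ell_{i,a}(f(S))\ge1$;
- (B) otherwise, $\ell_{i,a}(f(S)+\epsilon\mathbf 1)<1/(3m)$.

Position $(i,a)$ *conflicts* with a pattern $P$ if $P$ gives $i$ a value other than $a\bmod2$. The goal set is
$$U=\Big\{x\ge0:\ \sum_P\ \min_{(i,a)\text{ conflicting with }P}\ell_{i,a}(x)\ge1\Big\}.$$
It is closed, convex and upward-closed.

**Cover cost.** Fix $T$. Let $a_i$ be the least $t$ for which $(i,t)$ is answered "low", or $s$ if there is none. At most two queries kill every position of $i$ except $a_i$. The parities of the $a_i$ extend some pattern, so (A) gives $GCC\le6$.

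**Adversary.** The surviving positions of each variable form an interval. When a query splits it, the adversary keeps the larger part. When an interval of two positions is split, the variable becomes *settled*, and the adversary chooses its parity by Lemma D.1(ii). Settling a variable takes at least $j$ queries.

After fewer than $\gamma mj$ queries, every pattern therefore has a variable that is unsettled or is settled to the opposite value. In either case a conflicting position survives. By (B), the goal is not met within $\epsilon$. The ratio is thus at least $\gamma mj/6$.

**First encoding.** Let $m=\lfloor\min\{d,k\}/4\rfloor$ and $j=\lfloor\log(d/m)\rfloor$. Use one feature per position, equal to the indicator that the position is killed, and let $\ell_{i,a}$ be that coordinate. Property (A) is immediate, and (B) holds because $\epsilon\le1/(4m)$. This gives $\Omega(k\log(2d/k))$ for $k\le d$, and $\Omega(d)$ for $k>d$.

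**Second encoding.** It remains to treat $\log_dk\ge6$. Let $m=\lfloor d/2\rfloor$ and $\mu=d^2$. Let $s$ be the largest power of two with $\mu^{s+1}\le k$. Use two features per variable:
$$x_i=\max\{\mu^{a-s}:(i,a)\text{ killed by “high”}\},\qquad x_i'=\max\{\mu^{-a}:(i,a)\text{ killed by “low”}\},$$
where an empty maximum is $0$. Each is a maximum of non-negative weights over the pairs in $S$, and hence is monotone submodular.

Put $\ell_{i,a}=\mu^{s-a}x_i+\mu^ax_i'$. Property (A) is immediate. For a surviving position,
$$\ell_{i,a}(f(S)+\epsilon\mathbf 1)\le2/\mu+2\mu^s\epsilon\le4/\mu<1/(3m).$$
Since $s=\Omega(\log_dk)$ and $s\ge2$, the ratio is $\Omega(d\log(1+\log_dk))$.

For each $d$ and $k$, the largest of these bounds is $\Omega(\Gamma(d,k))$. ∎

*Proof of Proposition 5.3.* Part (a) is Lemma D.2 with $d'=d$.

For (b), apply Lemma D.1 with $m=\lfloor\min\{d,Lk/2\}\rfloor$. Query $i$ has the $i$th unit vector as $\phi_i$. Let $\mathcal R=\{0,\pm m^{-1/2}\}$, where the two signs encode Boolean values.

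There is one hypothesis for each partial assignment that completes no pattern. Its predictor lies in $\mathcal R^m$ and is $0$ on unassigned variables. All hypotheses have the curve $\max\{0,2\epsilon-Lv\}$. They share one utility, which is $1$ if some response is $0$ and is $0$ otherwise.

If $T$ uses the response $0$, one query meets the goal. Otherwise $T$ extends a pattern. The three queries of that pattern give every hypothesis disagreement at least $1/m$, and hence threshold $0$. So $GCC\le3$.

Against the adversary of Lemma D.1, the answers to fewer than $\gamma m$ queries themselves form a hypothesis. It has disagreement $0$, utility $0$ and threshold $2\epsilon$, so the goal is not met within $\epsilon$. ∎

### D.2 Lower Bound for Oracle Algorithms

*Proof of Theorem 5.2.* Let $m$ be the largest even integer that is at most $k\sqrt t$, and let $s=\lfloor\log_4\sqrt t\rfloor\ge1$. Note that $\epsilon m\ge\sqrt t/2$.

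Take $m$ groups of $2s$ queries each. For each $s$-subset of a group, include the feature indicating that $S$ meets that subset. There are at most $m4^s\le d$ features. A *test* is the uniform weight vector $w$ on $m/2$ features from distinct groups.

Draw a hidden set $A$ as follows. Independently, each group contributes one uniformly random query with probability $8\epsilon$. Call a test *valid* if $\langle w,f(A)\rangle\ge2\epsilon$, and let
$$U=\{x\ge0:\langle w,x\rangle\ge2\epsilon\text{ for all valid tests }w\}.$$
The oracle returns the first violated valid test in a fixed order.

We have $OPT\le|A|$. By Chernoff's bound, $|A|\le16\epsilon m$ except with probability $e^{-8\epsilon m/3}$. For a fixed test, the number of its features hit by $A$ is binomial with mean $2\epsilon m$. So the test is invalid with probability at most $e^{-\epsilon m/4}\le e^{-\sqrt t/8}$.

Fix the algorithm's random bits, and run it as though all tests were valid. Let $S$ be its output. If $|S|\le ms/2$, then at least $m/2$ groups contain an $s$-subset disjoint from $S$. In that case fix a test $w_0$ with $\langle w_0,f(S)\rangle=0$.

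The tests returned in this run, and $w_0$, do not depend on $A$. By a union bound, with probability at least $1-3e^{-\sqrt t/16}$ they are all valid and $|A|\le16\epsilon m$. On this event the real run is identical to the simulated one. Either $w_0$ is violated by $2\epsilon$, or
$$|S|>ms/2\ge(ks/32)\,OPT .$$

For Version 1, take the valid tests as the hypotheses, with $\phi_q=0$, $\mathcal R=\{0\}$ and $\alpha_h\equiv2\epsilon$. ∎

### D.3 Lower Bound for Submodular Meta-Objectives

*Proof of Proposition 4.2.* Take a single response and $m=d/2$ pairs of queries $\{a_i,b_i\}$, with one indicator feature per query. Let
$$U=\Big\{x\ge0:\sum_i\min\{x_{a_i},x_{b_i}\}\ge m/4\Big\}.$$
Let $S_1$ contain one random member of each pair. Let $S_2$ contain each whole pair independently with probability $1/2$. Submodularity gives
$$\bar F(B\cup\{a_i\})+\bar F(B\cup\{b_i\})\ge\bar F(B)+\bar F(B\cup\{a_i,b_i\}).$$
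Applying this to one pair at a time shows that $\mathbb E\bar F(S_1)\ge\mathbb E\bar F(S_2)$.

The set $S_1$ never meets the goal within $\epsilon$. By Hoeffding's inequality, $S_2$ meets it exactly with probability at least $1-e^{-m/8}$. Hence $\bar F_{max}-1\ge(1-e^{-m/8})\bar F_{max}$, and so $\bar F_{max}\ge e^{d/16}$. ∎
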